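\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{DF}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Var}{\mathsf{Var}}

\begin{document}

\title{Locally Minimax Mean Estimation Under Heterogeneous Privacy Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a bounded mean when each of $n$ users sets their own level of Differential Privacy (DP). Chaudhuri, Miagkov and Courtade showed that an affine estimator is optimal up to a constant factor in the worst case over distributions. We give a near-linear time estimator that is optimal at every distribution: for all privacy demands, its mean-squared error is within a universal constant of the local minimax risk, which we also characterize. No affine estimator has this property. On some instances our error is smaller than that of the worst-case optimal affine estimator by a factor of order $n$, and smaller than that of every affine estimator by a factor of order $n^{1/3}$. The stronger guarantee can be added to any private estimator at an arbitrarily small relative increase in its worst-case error. We also reduce the constant in the worst-case theorem from $226816$ to $9$.
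\end{abstract}

\section{Introduction}

Statistics are routinely computed from personal data, and the people who supply the data differ in how much protection they want. Differential Privacy (DP) \cite{DMNS06} measures protection by a parameter $\epsilon$. Its heterogeneous form \cite{Alaggan,Jorgensen} lets user $i$ choose a parameter $\epsilon_i$ of their own.

Mean estimation is the basic statistical task in this model. For data in a known interval, Chaudhuri, Miagkov and Courtade \cite{CMC} proved that a weighted average with Laplace noise, which they call ADPM, is minimax optimal up to a universal constant for every $n$ and every vector of demands. The weights of ADPM saturate: users whose $\epsilon_i$ exceeds a certain level are all treated alike.

This guarantee concerns the hardest distribution, which sits on the two ends of the interval. Data are often far more concentrated, and one would like the error to shrink accordingly. Under a common privacy level, the sample mean with Laplace noise already adapts as well as is possible. Under heterogeneous demands, the best way to combine the users depends on the shape of the unknown distribution. We ask whether a single private estimator can nevertheless be optimal at all distributions.

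\subsection{Our Contribution}

We show that it can, in the setting of \cite{CMC} and with no further assumptions. Our benchmark at a distribution $P$ is the local minimax risk. This is the error that remains when the estimator is told that the distribution is either $P$ or one other specified distribution, chosen adversarially. It never exceeds the minimax risk and can be far smaller.

We determine this risk up to constants and attain it with an estimator that runs in $O(n\log n)$ time. The estimator is nonlinear. Users with strict demands contribute to estimating the bulk of the distribution, while the tails are left to users with weak demands, in a way that introduces no bias. The division is learned privately, without the loss of any logarithmic factor. Taking the supremum over $P$ recovers the minimax rate of \cite{CMC}.

We also improve the worst-case theory. ADPM is shown to be within a factor $9$ of the minimax risk for all $n$ and all demands. Moreover, any private estimator can be made locally minimax while its worst-case error grows by a factor of at most $1+\gamma$.

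\subsubsection*{Organization}
Section~\ref{sec:PD} states the problem, the algorithm and the main theorem. Upper and lower bounds are proved in Sections~\ref{sec:UB} and~\ref{sec:LB}, and combined in Section~\ref{sec:OPT}. Section~\ref{sec:Base} separates our estimator from the affine ones, and Section~\ref{sec:Con} concludes.

\subsection{Related Work}

The closest work is \cite{CMC}, which extends the two-group result of \cite{CC23}. The constant proved in its arXiv version is $226816$. Affine estimators with capped weights were also derived, for data acquisition, by Fallah et al.\ \cite{Fallah} and Cummings et al.\ \cite{Cummings23}. Ferrando et al.\ \cite{Ferrando} weight noisy group means using a known variance. Cyffers and Ziani \cite{CZ26} compare the worst-case error of the best affine estimator with that of a single privacy threshold. Dong and Ge \cite{DG26} find the minimax rate for Gaussian data up to logarithmic factors, by clipping all users to one estimated range and then taking a weighted average. None of these works gives an optimality guarantee at every distribution.

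The two-point benchmark goes back to Donoho and Liu \cite{DL91} and Cai and Low \cite{CL15}. Duchi and Ruan \cite{DR} studied it under local privacy. McMillan, Smith and Ullman \cite{MSU} studied it under central DP with a common $\epsilon$, with applications to one-parameter exponential families and tail rates. They point out that an estimator attaining it everywhere need not exist. Instance optimality for empirical quantities, again with a common $\epsilon$, is treated in \cite{AD20,HLY21}.

Several of our tools are borrowed. Canonne et al.\ \cite{CKMSU} showed that clamped likelihood ratios govern private simple hypothesis testing, and our two-point arguments adapt their ideas to user-specific clamps. Cummings et al.\ \cite{CFMT} split the users to estimate a center, a spread and finally a mean with user-specific truncation, in a model where users share a privacy level but hold different amounts of data. We also use the exponential mechanism \cite{MT07}, amplification by subsampling \cite{BBG18} and the van Trees argument \cite{GL95}. The main new ingredients are the unbiased water-filling decomposition, the rate that it defines, and the selection of its scale at constant cost.

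\section{Problem Definition and Main Result}\label{sec:PD}

\subsection{Problem Definition}

Let $\cX=[-1/2,1/2]$, let $\Pi$ be the projection onto $\cX$, and let $\cP$ be the set of distributions on $\cX$. The mean and variance of $P\in\cP$ are $\mu_P$ and $\sigma_P^2$. We write $x\wedge y=\min\{x,y\}$, and $\Lap(t)$ for an independent Laplace variable of scale $t$, whose variance is $2t^2$. Run-times count arithmetic operations and draws of random variables.

\begin{DF}[Heterogeneous Differential Privacy]
Let $\be\in(0,\infty)^n$. A randomized algorithm $M$ on $\cX^n$ is $\be$-DP if
$\bbP\{M(\bm x)\in S\}\le e^{\epsilon_i}\,\bbP\{M(\bm x')\in S\}$
for every $i$, every measurable $S$, and all $\bm x,\bm x'$ that differ only in coordinate $i$.
\end{DF}

The vector $\be$ is public and the data are i.i.d. Put
\[
R(M,P)=\bbE_{\bm X\sim P^n}\,(M(\bm X)-\mu_P)^2,\qquad
E(M)=\sup_{P\in\cP}R(M,P),\qquad L(\be)=\inf_M E(M).
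\]
Infima over $M$ range over $\be$-DP estimators. It does not matter whether their values are confined to $\cX$, since applying $\Pi$ preserves privacy and cannot increase the error.

\begin{DF}[Local Minimax Risk]
For $P\in\cP$, let
\[
L(P,\be)=\sup_{Q\in\cP}\ \inf_M\ \max\{R(M,P),R(M,Q)\}.
\]
\end{DF}

The estimator in this definition may depend on both $P$ and $Q$. In particular, $L(P,\be)\le L(\be)$.

We recall ADPM \cite[Section III]{CMC} in an equivalent form. Let $c>0$ solve $\sum_i\epsilon_i(c-\epsilon_i)_+=8$, and put $r_i=\epsilon_i\wedge c$. Then $c\|r\|_1=\|r\|_2^2+8$. Define
\begin{equation}\label{eq:f}
f=\frac{\|r\|_2^2+8}{4\|r\|_1^2}=\frac{c^2}{4(\|r\|_2^2+8)}.
\end{equation}
ADPM returns $(\langle r,\bm x\rangle+\Lap(1))/\|r\|_1$ if $f\le1/4$, and $0$ otherwise. Its worst-case error is $f\wedge\frac14$.

\subsection{Main Result}

The rate and the algorithm rest on one construction. For $b\in(0,1]^k$, write $B=\|b\|_1$ and $S_b(t)=\sum_j(b_j\wedge t)$. For $u\in[0,B]$, let $\tau_b(u)$ be the least $t\ge0$ with $S_b(t)=u$, and set
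\[
g_{b,j}(u)=b_j\wedge\tau_b(u).
\]
Extend $\tau_b$ and $g_{b,j}$ to odd functions on $[-B,B]$. They are continuous and non-decreasing, and
\begin{equation}\label{eq:shares}
\sum_j g_{b,j}(u)=u,\qquad |g_{b,j}(u)|\le b_j,\qquad |\tau_b(u)|\le1 .
\end{equation}
Thus an amount $u$ is poured into vessels of heights $b_j$, and $\tau_b(u)$ is the water level. Let
\[
V_b(u)=\sum_j g_{b,j}(u)^2\quad\text{for }|u|\le B,\qquad V_b(u)=\infty\quad\text{for }|u|>B.
\]
For $m\in\cX$, let $D(m)=\frac12+|m|=\max_{x\in\cX}|x-m|$, and define
\begin{equation}\label{eq:rho}
\rho_b(P,m)=\min\Big\{s\ge \frac{D(m)}{B}:\ \bbE_{X\sim P}\,V_b\Big(\frac{X-m}{s}\Big)\le1\Big\}.
\end{equation}
The minimum exists, because on this range the expectation is continuous, non-increasing in $s$, and tends to zero. In other words, $\rho_b(P,m)$ is the larger of $D(m)/B$ and the Orlicz norm of $X-m$ associated with $V_b$. Finally, put
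\[
a_i=\epsilon_i\wedge1,\qquad A=\|a\|_1,\qquad \rho(P)=\rho_a(P,\mu_P)\wedge D(\mu_P).
\]

\begin{algorithm}[t]
\caption{Water-filling Differentially Private Mean (WDPM)}\label{alg}
\begin{algorithmic}
\STATE Order the users so that $a_1\ge a_2\ge\dots\ge a_n$
\IF{$A<500$}
\STATE \textbf{return} $Y=\Pi\big((\langle a,\bm x\rangle+\Lap(1))/A\big)$ and $\hat s=1\wedge A^{-1}$
\ENDIF
\STATE $b_j\gets a_{3j}$ for $1\le j\le\lfloor n/3\rfloor$; \ $B\gets\|b\|_1$; \ $J\gets\lceil\log_2B\rceil$
\STATE $m\gets\Pi\big((\sum_j b_jx_{3j-2}+\Lap(1))/B\big)$ \hfill (center)
\FOR{$\ell=0,\dots,J$}
\STATE $s_\ell\gets2^{\ell/2}D(m)/B$; \quad $T_\ell\gets\sum_j g_{b,j}\big((x_{3j-1}-m)/s_\ell\big)^2$
\ENDFOR
\STATE Draw $\hat\ell\in\{0,\dots,J\}$ with $\bbP\{\hat\ell=\ell\}\propto4^{-\ell}e^{-T_\ell}$; \ $\hat s\gets s_{\hat\ell}$ \hfill (scale)
\STATE \textbf{return} $Y=\Pi\big(m+\hat s\,[\sum_j g_{b,j}((x_{3j}-m)/\hat s)+\Lap(2)]\big)$ and $\hat s$ \hfill (estimate)
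\end{algorithmic}
\end{algorithm}

Our estimator is the output $Y$ of Algorithm~\ref{alg}. The second output $\hat s$ is needed only for part (C) below.

\begin{thm}\label{thm:main}
The following hold for all $n$ and all $\be\in(0,\infty)^n$.
\begin{enumerate}
\item[(A)] For every $P\in\cP$, \ $\frac1{32}\rho(P)^2\le L(P,\be)\le38\,\rho(P)^2$.
\item[(B)] WDPM is $\be$-DP, runs in $O(n\log n)$ time, and satisfies
\[
R(\mathrm{WDPM},P)\le73600\,L(P,\be)\qquad\text{for every }P\in\cP.
\]
\item[(C)] Let $M_0$ be any $\be$-DP estimator and let $\gamma\in(0,1]$. There is an $\be$-DP estimator $M$, using one call to $M_0$ and $O(n\log n)$ further time, such that
\[
E(M)\le(1+\gamma)E(M_0),\qquad R(M,P)\le C\gamma^{-5}L(P,\be)\quad\text{for every }P\in\cP,
\]
where $C$ is a universal constant.
\item[(D)] $E(\mathrm{ADPM})\le9L(\be)$.
\end{enumerate}
\end{thm}

Taking $M_0=\mathrm{ADPM}$ and $\gamma=1/9$ gives a single near-linear time estimator whose worst-case error is at most $10L(\be)$ and whose error at every $P$ is $O(L(P,\be))$.

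As an example, suppose that all users have the same level $\epsilon\in[1/n,1]$. Then $V_a(u)=u^2/n$ for $|u|\le n\epsilon$, and $\rho(P)^2$ is of order $\sigma_P^2/n+(n\epsilon)^{-2}$. This is the error of the Laplace mechanism. With two privacy levels, the variance of $P$ already fails to determine the order of $\rho(P)$; see Section~\ref{sec:Base}.

\section{Upper Bound}\label{sec:UB}

We state the guarantee for WDPM, explain the design of the algorithm, and then give the proof.

\begin{thm}[Upper Bound]\label{thm:UB}
The pair $(Y,\hat s)$ is $\be$-DP and is computed in $O(n\log n)$ time. There is a universal constant $C_0$ such that, for every $P\in\cP$,
\[
\bbE(Y-\mu_P)^2\le2300\,\rho(P)^2,\qquad
\bbE\,\hat s^2+\bbE\,\frac{(Y-\mu_P)^4}{\hat s^2}\le C_0\,\rho(P)^2 .
\]
\end{thm}

\subsection{WDPM Motivation}

Consider users with privacy levels $b_j$, a center $m$ and a scale $s\ge D(m)/B$. Split each $u\in[-B,B]$ into shares $z_j(u)$ with $\sum_jz_j(u)=u$ and $|z_j(u)|\le b_j$. Let each user contribute their own share of their own standardized data point:
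\begin{equation}\label{eq:oracle}
m+s\Big[\sum_j z_j\Big(\frac{X_j-m}{s}\Big)+\Lap(2)\Big].
\end{equation}
The bounds on the shares give privacy. The estimator is unbiased, however nonlinear the shares are, because the $X_j$ have a common distribution. Its variance is at most $s^2\big(8+\bbE\sum_jz_j((X-m)/s)^2\big)$, and this bound can be minimized separately for each value of $u$. Affine estimators are the special case of shares linear in $u$.

\subsection{Solving the Minimization Problem}

\begin{lemma}\label{lem:V}
For $|u|\le B$, we have $V_b(u)=\min\{\|z\|_2^2:\sum_jz_j=u,\ |z_j|\le b_j\}$. Consequently,
\begin{enumerate}
\item[(A)] $V_b$ is even and convex;
\item[(B)] $V_b(\lambda u)\le\lambda^2V_b(u)$ for $0<\lambda\le1$;
\item[(C)] $V_b(u)\le u^2/B$ for $|u|\le B$.
\end{enumerate}
\end{lemma}
\begin{proof}
The number $g_{b,j}(u)$ minimizes $z_j^2-2\tau_b(u)z_j$ over $[-b_j,b_j]$. Sum over $j$. The linear terms add up to $-2\tau_b(u)u$ for every feasible $z$, which proves the formula. Parts (A) and (B) follow by negating, averaging and scaling feasible vectors. For (C), take $z=ub/B$ and use $\|b\|_2^2\le B$.
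\end{proof}

Part (C) gives
\begin{equation}\label{eq:crude}
\rho_a(P,\mu_P)\le\max\{\sigma_P/\sqrt A,\ D(\mu_P)/A\}.
\end{equation}
Hence $\rho(P)=\rho_a(P,\mu_P)$ when $A\ge1$. When $A<1$, \eqref{eq:rho} gives $\rho(P)=D(\mu_P)$.

The next lemma controls the effect of an inexact center. Let $u_b=\max\{u:V_b(u)\le1\}$.

\begin{lemma}\label{lem:center}
Suppose $B\ge1$. Then $\sqrt B\le u_b\le B$, and for all $m,m'\in\cX$,
\[
\rho_b(P,m)\le\rho_b(P,m')+\frac{|m-m'|}{u_b},\qquad \sigma_P^2\le2u_b^2\,\rho_b(P,\mu_P)^2 .
\]
\end{lemma}
\begin{proof}
The bounds on $u_b$ follow from Lemma~\ref{lem:V}(C) and the definition of $V_b$. For $m\ne m'$, put $s=\rho_b(P,m')$ and $t=|m-m'|/u_b$. By convexity,
\[
\bbE V_b\Big(\frac{X-m}{s+t}\Big)\le\frac{s}{s+t}\,\bbE V_b\Big(\frac{X-m'}{s}\Big)+\frac{t}{s+t}V_b(u_b)\le1 .
\]
Also $D(m)/B\le(D(m')+|m-m'|)/B\le s+t$. This proves the first inequality.

For the second, we claim that $V_b(u)\ge u^2/u_b^2$ when $|u|>u_b$. If $u_b=B$, the left side is infinite. Otherwise $V_b(u_b)=1$, and Lemma~\ref{lem:V}(B) applies. Thus $u^2/u_b^2\le1+V_b(u)$ for all $u$. Substitute $u=(X-\mu_P)/\rho_b(P,\mu_P)$ and take expectations.
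\end{proof}

Dividing the users into three groups costs only a constant factor.

\begin{lemma}\label{lem:split}
Suppose $A\ge500$, let $b$ be as in Algorithm~\ref{alg}, and let $\kappa=250/83$. Then $B\ge A/\kappa\ge166$ and $\rho_b(P,\mu_P)\le\kappa\rho(P)$.
\end{lemma}
\begin{proof}
Let $t\in[0,1]$. Since $a_i\le b_{\lfloor i/3\rfloor}$ for $i\ge3$, we have $S_a(t)\le2t+3S_b(t)$. Since $a_i\wedge t\ge a_it$, we have $t\le S_a(t)/500$. Together these give $S_a(t)\le\kappa S_b(t)$, and $t=1$ gives $A\le\kappa B$.

For $0\le u\le A/\kappa$, it follows that $S_b(\tau_a(\kappa u))\ge u$, so $\tau_b(u)\le\tau_a(\kappa u)$. As $b$ is a subvector of $a$, this implies $V_b(u)\le V_a(\kappa u)$. Therefore $s=\kappa\rho(P)$ is feasible in the definition of $\rho_b(P,\mu_P)$.
\end{proof}

\subsection{Selecting the Scale}

Estimating all $J+1$ scores to uniform accuracy would cost a factor growing with $J$. The prior $4^{-\ell}$ avoids this. It decays fast enough to suppress scales that are too large. For scales that are too small, the expected score grows geometrically, and the factor $e^{-T_\ell}$ outweighs the prior.

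\begin{lemma}\label{lem:scale}
Condition on $m$, and write $F_\ell=\bbE V_b((X-m)/s_\ell)$ and $\varrho=\rho_b(P,m)$. Then
\[
\bbE\,\hat s^2\le9.5\,\varrho^2,\qquad \bbE[\hat s^2F_{\hat\ell}]\le83\,\varrho^2,\qquad \bbE[\hat s^2F_{\hat\ell}^2]\le450\,\varrho^2 .
\]
\end{lemma}
\begin{proof}
We have $\bbE T_\ell=F_\ell$. Lemma~\ref{lem:V} gives $F_{\ell+1}\le F_\ell/2$ and $F_J\le B/2^J\le1$. Let $\ell_*$ be the least index with $F_{\ell_*}\le1$, and put $s_*=s_{\ell_*}$. Either $\ell_*=0$ and $s_*\le\varrho$, or $s_{\ell_*-1}<\varrho$. In both cases $s_*^2\le2\varrho^2$. Keeping only the term $\ell_*$ of the normalizing sum gives
\[
p_\ell:=\bbP\{\hat\ell=\ell\}\le4^{\ell_*-\ell}\,\bbE\,e^{T_{\ell_*}-T_\ell}.
\]
We use the standard bound $\bbE e^{tZ}\le\exp((e^t-1)\bbE Z)$, valid for all real $t$ when $Z$ is a sum of independent $[0,1]$-valued variables.

\emph{Large scales.} For $\ell=\ell_*+j$ with $j\ge1$, drop $T_\ell$ to get $p_\ell\le4^{-j}e^{e-1}$. Hence
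\[
\bbE\,\hat s^2\le s_*^2\Big(1+e^{e-1}\sum_{j\ge1}(2^j-1)4^{-j}\Big)=s_*^2\Big(1+\frac23e^{e-1}\Big)\le4.72\,s_*^2 .
\]
Let $d\in\{1,2\}$. For all $\ell\ge\ell_*$ we have $s_\ell^2F_\ell^d\le s_\ell^2F_\ell\le s_*^2$. These indices therefore contribute at most $s_*^2$ to $\bbE[\hat s^2F_{\hat\ell}^d]$.

\emph{Small scales.} Let $\ell=\ell_*-j$ with $j\ge1$. Then $F_\ell>2^{j-1}$, so $4^j\le4F_\ell^2$. The difference $T_\ell-T_{\ell_*}$ is a sum of independent $[0,1]$-valued variables, and its mean is at least $F_\ell-1$. With $c_0=1-1/e$, we obtain
\[
p_\ell\,s_\ell^2F_\ell^d\le2^{-j}s_*^2\cdot4e^{c_0}F_\ell^{d+2}e^{-c_0F_\ell}
\le2^{-j}s_*^2\cdot4e^{c_0}\Big(\frac{d+2}{e-1}\Big)^{d+2},
\]
where the last step maximizes over $F_\ell$. Summing over $j$ and adding the large scales bounds $\bbE[\hat s^2F_{\hat\ell}^d]$ by $41.1\,s_*^2$ for $d=1$ and by $223\,s_*^2$ for $d=2$. Now use $s_*^2\le2\varrho^2$.
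\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:UB}}]
Privacy is Lemma~\ref{lem:priv} in the Appendix. For the run-time, note that $\tau_b$ is piecewise linear and that its breakpoints are obtained from prefix sums of the sorted vector $b$. Sort the numbers $|x_{3j-1}-m|$ once. Each $T_\ell$ is then found in $O(n)$ time by merging with the breakpoints, and $J=O(\log n)$. The final sum takes $O(n\log n)$ time by binary search.

Write $\mu=\mu_P$ and $\rho=\rho(P)$. If $A<1$, then $|Y-\mu|\le D(\mu)=\rho$. If $1\le A<500$, then $\rho\ge1/(2A)$, and
\[
\bbE(Y-\mu)^2\le\frac1{4A}+\frac2{A^2}\le(A+8)\rho^2\le508\rho^2 .
\]
In both cases $\hat s\le2\rho$ and $|Y-\mu|\le1\le500\hat s$, which gives the second claim.

Now let $A\ge500$, and write $\bar\rho=\rho_b(P,\mu)\ge1/(2B)$. By Lemma~\ref{lem:center} and $B\ge166$,
\[
\frac{\bbE(m-\mu)^2}{u_b^2}\le\frac{\sigma_P^2}{Bu_b^2}+\frac{2}{B^2u_b^2}\le\frac{2\bar\rho^2}{B}+\frac{8\bar\rho^2}{B}\le\frac{\bar\rho^2}{16}.
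\]
Lemma~\ref{lem:center}, Minkowski's inequality and Lemma~\ref{lem:split} then give
\begin{equation}\label{eq:center}
\bbE\,\rho_b(P,m)^2\le\tfrac{25}{16}\,\bar\rho^2\le\tfrac{25}{16}\,\kappa^2\rho^2 .
\end{equation}

Condition on $(m,\hat\ell)$, which is independent of the data $X_{3j}$. All standardized values lie in $[-B,B]$. By \eqref{eq:shares}, the estimate before projection equals $\mu+\hat s(Z+\Lap(2))$, where $Z$ is a sum of independent centered terms, each at most $2$ in absolute value, and $\bbE Z^2\le F_{\hat\ell}$. Thus $\bbE Z^4\le3F_{\hat\ell}^2+4F_{\hat\ell}$, and
\[
\bbE[(Y-\mu)^2\mid m,\hat\ell]\le\hat s^2(F_{\hat\ell}+8),\qquad
\bbE[(Y-\mu)^4\mid m,\hat\ell]\le\hat s^4(3F_{\hat\ell}^2+52F_{\hat\ell}+384).
\]
By Lemma~\ref{lem:scale} and \eqref{eq:center}, $\bbE(Y-\mu)^2\le(83+76)\cdot\frac{25}{16}\kappa^2\rho^2\le2300\rho^2$. The same two results bound $\bbE\hat s^2$ and $\bbE[(Y-\mu)^4/\hat s^2]$ by universal multiples of $\rho^2$.
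\end{proof}

\subsection{Interpreting WDPM}

For a fixed $u>0$, the shares $b_j\wedge\tau_b(u)$ have the same capped form as the ADPM weights. The difference is that the cap now rises with the distance of the data point from the center. Small deviations are shared equally among the users. The excess in a large deviation is assigned to the users with weak demands.

This describes what remains of saturation. Suppose that the server lowers every $a_i$ to $a_i\wedge t$. Since $V_{a\wedge t}(u)=V_a(u)$ for $|u|\le S_a(t)$, we get
\[
\rho_{a\wedge t}(P,\mu_P)=\max\{\rho_a(P,\mu_P),\ D(\mu_P)/S_a(t)\}.
\]
For $A\ge1$, the rate at $P$ is therefore unchanged as soon as $t\ge\tau_a(D(\mu_P)/\rho(P))$. Each distribution has its own saturation level. At a point mass, on the other hand, the cap multiplies $\rho_a(P,\mu_P)$ by $A/S_a(t)$, which can be very large at the level chosen by ADPM.

\section{Lower Bound}\label{sec:LB}

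The lower bound of \cite{CMC} divides the users into two sets, one controlled by privacy and the other by a divergence. At a general $P$ we also need to divide each user's perturbation, at a level that depends on the user. The shares in \eqref{eq:shares} provide this division.

\begin{thm}[Local Lower Bound]\label{thm:LB}
For every $P\in\cP$ there is a $Q\in\cP$ with $\rho(Q)\le2\rho(P)$ such that every $\be$-DP estimator $M$ satisfies
\[
\max\{R(M,P),R(M,Q)\}\ge\rho(P)^2/32 .
\]
\end{thm}

The condition $\rho(Q)\le2\rho(P)$ shows that the bound does not arise from pairing $P$ with a much harder distribution.

\begin{proof}
Write $\mu=\mu_P$, $\rho=\rho(P)$, $D=D(\mu)$, $\tau=\tau_a$, $g_i=g_{a,i}$ and $U=(X-\mu)/\rho$. Let $\nu_P$ be the law of $M(\bm X)$ for $\bm X\sim P^n$. We construct $Q$, not depending on $M$, such that
\begin{equation}\label{eq:goal}
|\mu_Q-\mu|=\rho/2,\qquad \TV(\nu_P,\nu_Q)\le1/2 .
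\end{equation}
Then $(y-\mu)^2+(y-\mu_Q)^2\ge\rho^2/8$ for all $y$. Integrating against the minimum of $\nu_P$ and $\nu_Q$ gives $R(M,P)+R(M,Q)\ge\rho^2/16$, as required.

\emph{Case 1: $\rho=D/\max\{A,1\}$.} Let $x_0$ be an endpoint of $\cX$ at distance $D$ from $\mu$. Put $p=1/(2\max\{A,1\})$ and $Q=(1-p)P+p\delta_{x_0}$. The mean moves by $pD=\rho/2$. Lemma~\ref{lem:TV} in the Appendix, with all $Q_i=P$, gives $\TV(\nu_P,\nu_Q)\le pA\le1/2$.

\emph{Case 2: $A\ge1$ and $\rho>D/A$.} By continuity in \eqref{eq:rho}, $\bbE_PV_a(U)=1$. Whenever $g_i(u)\ne\tau(u)$ we have $|g_i(u)|=a_i$. Hence
\begin{equation}\label{eq:dual}
u\tau(u)-V_a(u)=\sum_ig_i(u)\big(\tau(u)-g_i(u)\big)=\sum_ia_i\,|\tau(u)-g_i(u)| .
\end{equation}
In particular $\beta:=\bbE_P[U\tau(U)]\ge1$. Put $\lambda=1/(2\beta)\le1/2$, and define
\[
\frac{dQ}{dP}=1+\lambda\big(\tau(U)-\bbE_P\tau(U)\big),\qquad
\frac{dQ_i}{dP}=1+\lambda\big(g_i(U)-\bbE_Pg_i(U)\big).
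\]
These densities integrate to one and take values in $[0,2]$. Since $\bbE_PU=0$, we have $\mu_Q-\mu=\lambda\rho\beta=\rho/2$. By \eqref{eq:dual},
\[
\sum_ia_i\TV(Q,Q_i)\le\lambda\sum_ia_i\,\bbE_P|\tau(U)-g_i(U)|=\lambda(\beta-1)=\tfrac12-\lambda .
\]
Moreover,
\[
\chi^2\Big(\bigotimes_iQ_i\,\Big\|\,P^n\Big)\le\prod_i\big(1+\lambda^2\bbE_Pg_i(U)^2\big)-1\le e^{\lambda^2}-1\le4\lambda^2 .
\]
As $\TV\le\frac12\sqrt{\chi^2}$, we get $\TV(\bigotimes_iQ_i,P^n)\le\lambda$. Lemma~\ref{lem:TV} now gives \eqref{eq:goal}.

It remains to bound $\rho(Q)$. If $A<1$, then $\rho(Q)\le1\le2\rho$. If $A\ge1$, then $\bbE_QV_a(U)\le2$. This follows from $pV_a(A)\le pA\le1/2$ in Case 1, and from $dQ/dP\le2$ in Case 2. Lemma~\ref{lem:V}(B) gives $\rho_a(Q,\mu)\le\sqrt2\rho$, and Lemma~\ref{lem:center} gives $\rho(Q)\le\sqrt2\rho+\rho/2\le2\rho$.
\end{proof}

For the worst case, a continuous prior gives a better constant than two points.

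\begin{thm}[Worst-Case Lower Bound]\label{thm:VT}
With $f$ as in \eqref{eq:f},
\[
L(\be)\ge\frac1{6/f+12}\ge\frac19\Big(f\wedge\frac14\Big).
\]
\end{thm}
\begin{proof}
Let $\theta$ be uniform on $(-1,1)$. Given $\theta$, let $\xi_i=2X_i\in\{-1,1\}$ be i.i.d.\ with mean $\theta$. Let $M$ be $\be$-DP with values in $\cX$, and put $W=2M(\bm X)$ and $Z=\sum_i(\xi_i-\theta)-2\theta$. The polynomial $G(\theta)=\bbE[W\mid\theta]$ satisfies
\[
(1-\theta^2)G'(\theta)=\bbE\Big[W\sum_i(\xi_i-\theta)\,\Big|\,\theta\Big].
\]
Integration by parts gives $\bbE[WZ]=0$. Also $\bbE[\theta Z]=-2/3$, so $\bbE[(W-\theta)Z]=2/3$.

Let $\zeta_i=\bbE[\xi_i-\theta\mid W,\theta]$, and note that $\bbE[\zeta_i\mid\theta]=0$. Conditioning $Z$ on $(W,\theta)$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:vt}
\frac49\le\bbE(W-\theta)^2\,\Big(\bbE\Big(\sum_i\zeta_i\Big)^2+\frac43\Big).
\end{equation}
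Given $\theta$, privacy implies that observing $W$ changes the log-odds of $\xi_i$ by at most $\epsilon_i$. A sign with log-odds $y$ has mean $\tanh(y/2)$, so $|\zeta_i|\le\epsilon_i/2$. The definition of $c$ and Jensen's inequality, respectively, give
\[
\Big|\sum_i\Big(1-\frac{r_i}{c}\Big)\zeta_i\Big|\le\frac4c,\qquad
\bbE\Big(\sum_i\frac{r_i}{c}\,\zeta_i\Big)^2\le\frac{\|r\|_2^2}{c^2}\,\bbE(1-\theta^2)=\frac{2\|r\|_2^2}{3c^2}.
\]
Therefore
\[
\bbE\Big(\sum_i\zeta_i\Big)^2\le\frac{\big(4+\sqrt{2/3}\,\|r\|_2\big)^2}{c^2}\le\Big(2+\frac23\Big)\frac{8+\|r\|_2^2}{c^2}=\frac2{3f}.
\]
Since $\bbE(W-\theta)^2\le4E(M)$, \eqref{eq:vt} yields the first inequality. The second follows by considering $f\le1/4$ and $f>1/4$ separately.
\end{proof}

The factor $9$ cannot be replaced by anything below $4$. For $n=1$, ADPM has worst-case error $1/4$, while the private estimator $x_1/2+\Lap(1/(2\epsilon_1))$ has worst-case error $1/16+1/(2\epsilon_1^2)$.

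\section{Optimality}\label{sec:OPT}

Two steps remain in the proof of Theorem~\ref{thm:main}. We first show that $\rho(P)^2$ also bounds $L(P,\be)$ from above. We then combine local and worst-case guarantees in one estimator.

\subsection{The Local Minimax Risk}

\begin{lemma}\label{lem:conv}
For every $P\in\cP$, \ $L(P,\be)\le38\rho(P)^2$.
\end{lemma}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{thm:LB}. If $A<1$, the constant estimator $\mu$ has error at most $D^2=\rho^2$ under every $Q$.

Let $A\ge1$ and fix $Q$. By symmetry, assume that $\Delta=(\mu_Q-\mu)/\rho\ge0$. Put
\[
W=-\sum_i\log\Big(1-\frac14\,g_i\Big(\frac{x_i-\mu}{\rho}\Big)\Big).
\]
Output $\mu_Q$ with probability $1/(1+e^{\Delta/8-W})$, and output $\mu$ otherwise. The logarithm of each output probability is $1$-Lipschitz in $W$. Changing $x_i$ changes $W$ by at most $\log\frac{1+a_i/4}{1-a_i/4}\le a_i$. So the estimator is $\be$-DP.

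By \eqref{eq:shares}, $\sum_i\bbE_Qg_i(U)=\Delta$ and $\sum_i\bbE_Pg_i(U)=0$. Also $\sum_i\bbE_Pg_i(U)^2\le1$, and $(1-y/4)^{-1}\le1+y/4+y^2/12$ for $|y|\le1$. By independence,
\[
\bbE_Qe^{-W}\le e^{-\Delta/4},\qquad\bbE_Pe^{W}\le e^{1/12}.
\]
The probability of the wrong output is at most $\bbE_Pe^{W-\Delta/8}$ under $P$ and at most $\bbE_Qe^{\Delta/8-W}$ under $Q$. Both risks are therefore at most $\rho^2\Delta^2e^{1/12-\Delta/8}\le256\,e^{1/12-2}\rho^2\le38\rho^2$.
\end{proof}

\subsection{Preserving the Worst-Case Error}

\begin{lemma}\label{lem:wrap}
For every $\be$-DP estimator $M_0$ and $\gamma\in(0,1]$, there is an $\be$-DP estimator $M$, using one call to $M_0$ and one to WDPM, with $E(M)\le(1+\gamma)E(M_0)$ and $R(M,P)\le C_1\gamma^{-5}\rho(P)^2$ for all $P$. Here $C_1$ is universal.
\end{lemma}
\begin{proof}
Let $\eta=\gamma/8$ and $K^2=256\,C_0/(\eta^2\gamma)$. Define $M$ as follows.
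\begin{enumerate}
\item Replace each data point by $0$ independently with probability $\eta$, run $M_0$, and divide its output by $1-\eta$. Call the result $Y_0$.
\item Run WDPM on the original data with privacy vector $\eta a/2$, obtaining $(Y,\hat s)$.
\item Output the point of $[Y-K\hat s,\,Y+K\hat s]$ nearest to $Y_0$.
\end{enumerate}
By Lemma~\ref{lem:amp} in the Appendix, the first step is $(\be-\eta a/2)$-DP. By composition, $M$ is $\be$-DP.

The modified data are i.i.d.\ with mean $(1-\eta)\mu_P$, so
\[
\bbE(Y_0-\mu_P)^2\le(1-\eta)^{-2}E(M_0)\le(1+\gamma/2)E(M_0).
\]
For $t\in(0,1]$ we have $V_{ta}(tu)=t^2V_a(u)$, and hence $\rho_{ta}(P,\mu_P)\le\rho_a(P,\mu_P)/t$. Thus the bounds of Theorem~\ref{thm:UB} hold in the second step with $2\rho(P)/\eta$ in place of $\rho(P)$.

The distance from $\mu_P$ to the interval in the third step is $(|Y-\mu_P|-K\hat s)_+\le(Y-\mu_P)^2/(K\hat s)$. The error of the output is at most the larger of this distance and $|Y_0-\mu_P|$. Therefore
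\[
R(M,P)\le\Big(1+\frac\gamma2\Big)E(M_0)+\frac{4C_0\rho(P)^2}{\eta^2K^2}
=\Big(1+\frac\gamma2\Big)E(M_0)+\frac{\gamma\rho(P)^2}{64}.
\]
Theorem~\ref{thm:LB} gives $\rho(P)^2\le32E(M_0)$, which proves the first claim. The error of the output is also at most $|Y-\mu_P|+K\hat s$. So $R(M,P)\le8(2300+C_0K^2)\rho(P)^2/\eta^2$, which proves the second.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Theorem~\ref{thm:LB} and Lemma~\ref{lem:conv} give (A). Theorem~\ref{thm:UB} and (A) give (B), since $2300\cdot32=73600$. Lemma~\ref{lem:wrap} and (A) give (C). Theorem~\ref{thm:VT} gives (D).
\end{proof}

\begin{rem}[Approximate Privacy]
Suppose that user $i$ asks for $(\epsilon_i,\delta_i)$-DP, meaning that $\delta_i$ is added to the right side of the privacy inequality. Then (A) and (B) hold with $a_i=(\epsilon_i+\delta_i)\wedge1$. The lower bound uses only that changing $x_i$ moves the probability of any event by at most $a_i$, which remains true. The estimators in the upper bounds are $a$-DP, and for probabilities $p,p'$ the inequality $p\le e^{\epsilon_i+\delta_i}p'$ implies $p-e^{\epsilon_i}p'\le p(1-e^{-\delta_i})\le\delta_i$.
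\end{rem}

\section{Comparison with Baseline Schemes}\label{sec:Base}

\subsection{ADPM}

Let $q\ge9$ be an integer and $n=2q^2$. Suppose that half of the users have $\epsilon_i=1/q$ and the others have $\epsilon_i=1$. Then $c=9/q$, $\|r\|_1=10q$ and $f<1/4$. The noise of ADPM alone contributes $1/(25n)$ to its error at every $P$. If $\sigma_P^2\le1/n$, then \eqref{eq:crude} and $A\ge n/2$ give $\rho(P)\le2/n$. So WDPM has error $O(n^{-2})$, an improvement by a factor of order $n$.

The gap is a consequence of saturation. If the users are held to the levels $r$ that ADPM grants them, Theorem~\ref{thm:LB} gives $L(P,r)\ge1/(6400n)$ for every $P$. The extra privacy costs at most a constant factor in the worst case, but a factor of order $n$ at these distributions.

\subsection{General Affine Estimators}

One might hope to repair ADPM by tuning its weights to the variance. Call an estimator \emph{affine} if it has the form $\langle w,\bm x\rangle+N$, where $w\in\mathbb R^n$ is fixed and $N$ is any random variable independent of the data. This class contains ADPM, its variance-tuned versions, and the threshold estimator of \cite{CZ26}.

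\begin{prop}\label{prop:aff}
Let $q\ge2$ be an integer. Suppose that $q^6$ strict users have $\epsilon_i=q^{-3}$ and $q^4$ lax users have $\epsilon_i\ge1$. Let $\sigma=1/(4q)$, and let $P_\pm$ be uniform on $\{\pm\frac14-\sigma,\ \pm\frac14+\sigma\}$. Then $\rho(P_\pm)\le q^{-4}$, so that $R(\mathrm{WDPM},P_\pm)\le2300q^{-8}$. In contrast, every affine $\be$-DP estimator $M$ satisfies
\[
\max\{R(M,P_+),R(M,P_-)\}\ge q^{-6}/256 .
\]
\end{prop}
\begin{proof}
The scale $s=q^{-4}$ is at least $1/A$, and $|X-\mu_{P_\pm}|/s=q^3/4$. Sharing this amount equally among the strict users shows that $V_a(q^3/4)\le1/16$. Hence $\rho(P_\pm)\le q^{-4}$.

For the lower bound, we may assume $\bbE N^2<\infty$. The average of the two risks is at least
\[
\frac1{16}\Big(1-\sum_iw_i\Big)^2+\sigma^2\|w\|_2^2+\Var(N).
\]
If $\sum_iw_i\le1/2$, the first term is at least $1/64$. If the weights of the lax users sum to at least $1/4$, the second term is at least $\sigma^2/(16q^4)=q^{-6}/256$.

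Otherwise, the weights of the strict users sum to at least $1/4$, so the largest $q^3$ of them have a sum $d\ge q^{-3}/4$. Move the data of these $q^3$ users from $-1/2$ to $1/2$. Their privacy levels sum to one, so the law of $N+d$ is at most $e$ times the law of $N$. Thus $\Var(N)+d^2=\bbE(N+d-\bbE N)^2\le e\Var(N)$, and $\Var(N)\ge q^{-6}/28$.
\end{proof}

The ratio of the two bounds is of order $q^2$, that is, $n^{1/3}$. It holds even for affine estimators designed with knowledge of $P_+$ and $P_-$.

The same users show that $\rho(P)$ depends on more than the variance. Let $P'$ put mass $2\sigma^2$ on each endpoint of $\cX$ and the rest at $0$, so that its variance is again $\sigma^2$. At the scale $s=q^{-3}/8$, an endpoint has $|u|=4q^3$, of which the lax users must carry at least $3q^3$. Then $\bbE_{P'} V_a(X/s)\ge4\sigma^2\cdot9q^2>1$, and so $\rho(P')>q^{-3}/8$.

\section{Conclusion}\label{sec:Con}

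For bounded mean estimation with arbitrary privacy demands, we characterized the local minimax risk at every distribution and attained it with one near-linear time estimator. The estimator is polynomially better than all affine estimators on some instances, and it can be combined with any other estimator at almost no worst-case cost.

The constants in the local results have not been optimized, and we have not evaluated WDPM empirically. The best worst-case constant for ADPM lies between $4$ and $9$, and we do not determine it. A multivariate version would need a different benchmark, since two-point bounds do not capture the dependence on dimension \cite{MSU}.

\appendix[Lemmas]

\begin{lemma}\label{lem:priv}
The pair $(Y,\hat s)$ returned by Algorithm~\ref{alg} is $a$-DP, and hence $\be$-DP.
\end{lemma}
\begin{proof}
A shift by $d$ changes the density of $\Lap(t)$ by a factor of at most $e^{|d|/t}$. This settles the case $A<500$.

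For $A\ge500$, each user enters at most one of the three steps, and users $3j-2$, $3j-1$ and $3j$ all have $a_i\ge b_j$. It suffices to show that, given the earlier outputs, each step is $b_j$-DP for its $j$-th user. The sum in the center step changes by at most $b_j$, and the sum in the estimate step by at most $2b_j$. These match the scales of the Laplace noise.

In the scale step, $g_{b,j}(u)^2$ is a non-decreasing function of $|u|$. Changing $x_{3j-1}$ therefore moves all the $T_\ell$ in the same direction, each by at most $b_j^2\le b_j$. The unnormalized weights and their sum are multiplied by factors that all lie in $[e^{-b_j},1]$ or all lie in $[1,e^{b_j}]$. So each selection probability changes by a factor of at most $e^{b_j}$.
\end{proof}

\begin{lemma}\label{lem:TV}
Let $M$ be $\be$-DP, with output laws $\nu_P$ under $P^n$ and $\nu_Q$ under $Q^n$. For any $Q_1,\dots,Q_n\in\cP$,
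\[
\TV(\nu_P,\nu_Q)\le\sum_ia_i\TV(Q,Q_i)+\TV\Big(\bigotimes_iQ_i,\,P^n\Big).
\]
\end{lemma}
\begin{proof}
Changing $x_i$ changes the probability of any output event by at most $1-e^{-\epsilon_i}\le a_i$. So for any two datasets, these probabilities differ by at most $\sum_{i:x_i\ne x_i'}a_i$. Couple $X_i\sim Q$ with $X_i'\sim Q_i$, independently over $i$, so that $\bbP\{X_i\ne X_i'\}=\TV(Q,Q_i)$. Taking expectations bounds the distance between $\nu_Q$ and the law of $M(\bm X')$ by the first term. By data processing, the distance between the law of $M(\bm X')$ and $\nu_P$ is at most the second.
\end{proof}

The last lemma is a form of amplification by subsampling \cite{BBG18}.

\begin{lemma}\label{lem:amp}
Let $M_0$ be $\be$-DP. Replacing each data point by $0$ independently with probability $\eta$, and then running $M_0$, is $(\be-\eta a/2)$-DP.
\end{lemma}
\begin{proof}
Fix $i$ and an output event. Let $p$, $p'$ and $p_0$ be its probabilities when the $i$-th input of $M_0$ is $x_i$, $x_i'$ and $0$, averaged over the replacements of the other points. Put $v=(1-\eta)p+\eta p_0$ and $v'=(1-\eta)p'+\eta p_0$. Since $p\le e^{\epsilon_i}(p'\wedge p_0)$,
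\[
v-v'=(1-\eta)(p-p')\le(1-\eta)(e^{\epsilon_i}-1)(p'\wedge p_0)\le(1-\eta)(e^{\epsilon_i}-1)v' .
\]
Thus $v\le e^{\epsilon_i}\big(1-\eta(1-e^{-\epsilon_i})\big)v'\le e^{\epsilon_i-\eta a_i/2}v'$, because $1-e^{-\epsilon_i}\ge a_i/2$.
\end{proof}

\end{document}
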